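# Stability of the PHD Filter and Time-Uniform Convergence of its SMC Implementation in Sparse Scenes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the long-time behaviour of the probability hypothesis density (PHD) filter when the observations are generated by its own model. The models considered have subcritical survival and spawning, noise with exponential tails, position measurements, and Poisson clutter whose intensity is bounded above and away from zero. They include the linear Gaussian constant velocity model, and no mixing is assumed. We show that the filter forgets its initial condition exponentially fast whenever the birth intensity per unit volume lies below a threshold which does not depend on the size of the scene. If the transition kernel also has an exponentially bounded density, the sequential Monte Carlo (SMC) implementation with bounded importance ratios and $N$ particles per estimated object has local error of order $N^{-1/2}$ in probability. This holds uniformly in time and in the size of the scene.

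**AMS Subject Classification Numbers**
Primary: 93E11 Secondary: 60G55; 60K35; 65C05

**Key words** filter stability–sequential Monte Carlo–random finite sets–greedy lattice paths

## 1 Introduction

In multi-object filtering, a changing and unknown number of objects must be located from unlabelled measurements, some of which are false. The optimal filter is rarely computable. The PHD filter [9] replaces it by a recursion for an intensity measure on the state space of a single object, and this recursion is commonly implemented with particles [12].

Convergence of the particle approximation over a fixed horizon was established in [3, 7, 12]. Johansen, Singh, Doucet and Vo [7] proved $\mathbb L_p$ bounds and a central limit theorem. They left open whether stability and time-uniform convergence can be obtained under realistic assumptions. The corresponding theory for the optimal filter [5, 6, 13] uses the fact that it is a normalised linear flow. The PHD filter has a separate normalising constant for every measurement, so that theory does not apply. Uniform estimates for the linear intensity flow of a branching process are given in [1]. For the PHD filter itself, the closest result is that of Caron, Del Moral, Pace and Vo [2], who prove stability and uniform convergence when clutter is weak and both the detection probability and the birth rate are high enough.

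The aim of this paper is to answer the question of [7] in the regime usual in tracking, where objects are long-lived and thinly spread. We allow any detection probability, any positive level of clutter, unbounded velocities and spawning. No lower bound is placed on the transition kernel or on the likelihood. The smallness assumption concerns only the mean number of births per unit volume. The total number of objects is therefore unrestricted, and objects may cross or be born in groups. Our error bounds are local in space, as in [11], but concern the ordinary algorithm with global resampling.

The proof has two main ingredients. First, the difference between two PHD updates is dominated by a linear kernel whose mass, in pure clutter, has mean at most one. Errors can therefore grow on average only near true objects. Second, a path along which an error travels cannot spend much of its time near true objects. For this we adapt the scale-by-scale counting used for greedy lattice animals [4, 10] and for branching random walks among catalysts [8]. An extra difficulty is that an update can pass an error to a component of the filter with a quite different velocity, so the velocities present in the filter must be controlled as well.

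## 2 Background and Problem Formulation

### 2.1 Notation and Conventions

The state space is $E=\mathbb R^d\times\mathbb R^{d'}$, with $d\ge1$, $d'\ge0$ and $D=d+d'$. A state is written $x=(y,v)$, where $y$ is the position and $v$ is called the velocity. Decorations carry over, so that $\tilde x_k=(\tilde y_k,\tilde v_k)$. A position $y$ is identified with the state $(y,0)$.

Coordinatewise integer parts are denoted $[x]$ and $[y]$. For $u\in\mathbb Z^d$, the *window* $W_u$ is $\{x:[y]=u\}$. We put
$$\langle x\rangle=|x|^{1/(8D)},$$
and note that $\langle\cdot\rangle^i$ is subadditive for $1\le i\le4$. For a signed measure $\mu$ we write $\mu(\xi)=\int\xi\,d\mu$, and $|\mu|$ is its total variation measure.

A family of non-negative random variables is *moderate* if there are constants $C,c>0$ such that each member $X$ satisfies
$$\mathbb P(X>e^t)\le Ce^{-t^c}\qquad\text{for all }t\ge0 .$$
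We use three closure properties, none of which requires independence.

- **(M1)** Sums and products of two moderate variables, and their fixed positive powers, are moderate.
- **(M2)** If a conditional expectation of $X$ is moderate, then so is $X$.
- **(M3)** If $(X_i)_{i\in\mathbb Z^r}$ is moderate and $b,\sigma>0$, then $\sum_ie^{-b|i|^\sigma}X_i$ is moderate.

The first is a union bound and the second follows from Markov's inequality. For the third, take a union bound over the events $\{\log X_i>t+b|i|^\sigma/2\}$.

### 2.2 Multiple Object Filtering

At each time $k\ge0$ a random finite set $\Gamma_k$ of objects is born, with finite intensity measure $\gamma_k$. The set $\Gamma_0$ is the initial population. These sets are independent, but need not be Poisson.

Objects evolve and are detected independently of one another. An object at $x$ leaves a set of successors at the next time, consisting of itself if it survives and any objects that it spawns. This set has intensity $\phi(x,dx')$.

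The sensor has a bounded field of view $F\subset\mathbb R^d$. An object at $x$ produces a detection with sub-probability density $\psi_z(x)$, $z\in F$. It is missed with probability
$$\nu(x)=1-\int_F\psi_z(x)\,dz .$$
The observation at time $k$ is $Z_k=\Theta_k\cup\Lambda_k$, where $\Theta_k$ is the set of detections. The clutter sets $\Lambda_k$ are Poisson processes on $F$ with intensity $\kappa$, independent of each other and of everything else.

Let $\mathcal O$ be the $\sigma$-field generated by all objects and their detections. Let $\mathcal I_k$ be generated by $\Lambda_k$ together with the complete histories and detections of $\Gamma_k$ and its descendants, and let it be trivial for $k<0$. The $\sigma$-fields $\mathcal I_k$ are independent. Probabilities and expectations are taken over the objects, the observations and any particles.

### 2.3 The PHD Filter

The predicted and updated intensities are defined by $\alpha_0=\gamma_0$ and
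$$\tilde\alpha_k=\Psi_k\alpha_k,\qquad \alpha_{k+1}=\tilde\alpha_k\phi+\gamma_{k+1},\tag{1}$$
where
$$(\Psi_k\alpha)(dx)=\Big(\nu(x)+\sum_{z\in Z_k}\frac{\psi_z(x)}{\kappa(z)+\alpha(\psi_z)}\Big)\alpha(dx).$$
We also use the linear flow defined by $\bar\alpha_0=\gamma_0$ and
$$\bar\alpha_{k+1}=(\bar G_k\bar\alpha_k)\phi+\gamma_{k+1},\qquad \bar G_k=\nu+\sum_{z\in Z_k}\frac{\psi_z}{\kappa(z)} .\tag{2}$$
By induction, $\alpha_k\le\bar\alpha_k$.

#### 2.3.1 An SMC Implementation of the PHD Filter

We consider the algorithm of [12], with $N\ge1$ particles per unit of mass. The proposals $q_k$ and $p_k$ may depend on $Z_0,\dots,Z_k$.

1. **Prediction.** Move each particle $X$ of $\tilde\alpha^N_{k-1}$ to $Y\sim q_k(X,\cdot)$, and multiply its weight by $\phi(X,Y)/q_k(X,Y)$. There are no such particles when $k=0$. Add $J_k=\lceil N\gamma_k(E)\rceil$ independent particles $Y\sim p_k$ with weights $\gamma_k(Y)/(J_kp_k(Y))$. Call the resulting measure $\alpha_k^N$.
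2. **Update.** Form $\Psi_k\alpha^N_k$, and let $\hat N_k$ be its mass.
3. **Resampling.** Draw $L_k=\lceil N\hat N_k\rceil$ independent particles from $\Psi_k\alpha^N_k/\hat N_k$, each with weight $\hat N_k/L_k$. Call the resulting measure $\tilde\alpha^N_k$.

### 2.4 A Motivating Example

The standard tracking model, used for illustration in [7, 12], has $d=d'=2$ and
$$\phi(x,\cdot)=s\,\mathcal N(Ax,\Sigma_1),\qquad A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad \psi_z(x)=p_D\,\mathcal N(z;y,\Sigma_2).$$
Here $s<1$ is the survival probability, $p_D$ is the detection probability, and the clutter is uniform on $F$. The motion has no invariant probability measure, and the likelihood does not decay in the velocity.

Suppose that new objects have Gaussian velocities and appear at a fixed rate per unit area of $F$. If this rate is small enough, our results apply with constants which stay the same as $F$, and with it the number of objects, grows without bound. The covariance $\Sigma_1$ may be singular in Section 3, but must be non-singular in Section 4. Constant acceleration models and bounded nonlinear perturbations of the drift are also covered.

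## 3 Stability Study

### 3.1 Conditions

The following conditions are assumed throughout, for some $a>0$, $B\ge1$ and $0<s<1$.

- **(C1) Motion.** There is a matrix $A$ of spectral radius one, with $A(y,0)=(y,0)$ for all $y$, such that for all $x$
$$\phi(x,E)\le s,\qquad\int e^{a|x'-Ax|}\phi(x,dx')\le B .$$
- **(C2) Sensor.** $\psi_z(x)\le Be^{-a|z-y|}$.
- **(C3) Clutter.** $0<\kappa_*\le\kappa(z)\le\kappa^*<\infty$ on $F$.
- **(C4) Births.** Each $\gamma_k$ has a density bounded by $\lambda e^{-a|v|}$.

Fix any $\rho\in(s,1)$, and put
$$\ell=\log(e+1/\kappa_*),\qquad\varepsilon=\frac{\lambda}{1+\kappa_*}.$$
Constants $C,c,K$, with or without subscripts, depend only on $d,d',A,a,B,s,\rho$. Primed constants may also depend on $\kappa_*$ and $\kappa^*$. No constant depends on the time, on $F$ or on the total birth rate.

By the Jordan decomposition,
$$\|A^t\|\le C(1+t)^{D-1}.\tag{3}$$

### 3.2 Exponential Forgetting

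**Theorem 1 (Stability)** *There are constants $c_0,K_0>0$ such that the following holds whenever*
$$\lambda\le\frac{c_0\,(1+\kappa_*)}{\{\log(e+1/\kappa_*)\}^{K_0}}.\tag{4}$$
*Let $(\beta_n)$ solve (1) from a deterministic finite measure $\beta_0$. Then there are random variables $R$ and $R_u$, $u\in\mathbb Z^d$, such that almost surely, for all $n$,*
$$|\beta_n-\alpha_n|(E)\le R\,\rho^n\int e^{\sqrt{|x|}}\,|\beta_0-\alpha_0|(dx),\tag{5}$$
$$|\beta_n-\alpha_n|(W_u)\le R_u\,\rho^n\sup_{u'}\int_{W_{u'}}e^{\sqrt{|v|}}\,|\beta_0-\alpha_0|(dx).\tag{6}$$
*Each of these variables exceeds $e^t$ with probability at most $C'e^{-t^{c'}}$, for all $t\ge0$.*

The threshold in (4) deteriorates only logarithmically as the clutter vanishes, and grows linearly when the clutter is heavy.

*Proof.* Apply Lemma 7 with $\Delta_0=\beta_0-\alpha_0$ and $\Delta_j=0$ for $j\ge1$. The second pair of weights in (17) gives (5). The first gives (6), since $\sum_{u'}e^{-\langle u'\rangle}<\infty$. □

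Lemmas 1 and 2 reduce the problem to a statement about paths. Lemmas 3 and 4 bound sums of random fields along paths, Lemmas 5 and 6 apply them, and Lemma 7 combines the results.

**Lemma 1 (Update)** *Let $\alpha,\beta$ be finite measures, $\mu=\alpha\wedge\beta$ and $\theta_z=\kappa(z)/(\kappa(z)+\mu(\psi_z))$. Define*
$$H_z(x,\cdot)=\theta_z\delta_x+\theta_z^2\,\frac{\psi_z\mu}{\kappa(z)},\qquad T(x,\cdot)=\nu(x)\delta_x+\sum_{z\in Z_k}\frac{\psi_z(x)}{\kappa(z)}H_z(x,\cdot).$$
*Then $|\Psi_k\alpha-\Psi_k\beta|\le|\alpha-\beta|\,T$ and $H_z(x,E)\le1$.*

*Proof.* For a single measurement, suppressing $z$,
$$\frac{\psi\alpha}{\kappa+\alpha(\psi)}-\frac{\psi\mu}{\kappa+\mu(\psi)}=\frac1{\kappa+\alpha(\psi)}\Big[\psi\cdot(\alpha-\mu)-(\alpha-\mu)(\psi)\,\frac{\theta\psi\mu}{\kappa}\Big].$$
The prefactor is at most $\theta/\kappa$. The total variation measure of the left side is therefore at most
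$$\int(\alpha-\mu)(dx)\,\frac{\psi(x)}{\kappa}H(x,\cdot).$$
Add the same bound for $\beta$, use $(\alpha-\mu)+(\beta-\mu)=|\alpha-\beta|$, and sum over $z$. Finally, $H(x,E)=\theta(2-\theta)\le1$. □

We next introduce two random fields. The first measures proximity to true detections, and the second controls the mass and speed of the filter near $u$:
$$U_k(u)=\frac1{\kappa_*}\sum_{z\in\Theta_k}e^{-a|z-u|/2},\qquad M_k(u)=\frac1{\kappa_*}\int e^{\langle v\rangle^4-\langle y-u\rangle^4}\bar\alpha_k(dx).$$
Put $V_k=\log(1+U_k)$ and $S_k=\log(1+M_k)$.

A sequence $(\beta_k)$ of random finite measures is *non-anticipating* if each $\Lambda_k$ is independent of
$$\mathcal F_k=\sigma(\mathcal O,\Lambda_0,\dots,\Lambda_{k-1},\beta_0,\dots,\beta_k).$$
Given such a sequence, let $T_k$ be the kernel of Lemma 1 for the pair $(\alpha_k,\beta_k)$. We assign to a step $x\to\tilde x\to x'$ of $T_k\phi$ the cost
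$$r_k=1+|x'-A\tilde x|+\mathbf 1_{\tilde x\ne x}\big(\langle\tilde x-[y]\rangle^4-S_k([y])\big)_+ .\tag{7}$$

**Lemma 2 (Clutter)** *There are constants $0<\eta\le\min(1,a/2)$ and $C_0\ge1$ such that*
$$\int e^{\eta(1+|x'-Ax|)}\phi(x,dx')\le\rho,\qquad\psi_z(x)\le C_0e^{-a|z-[y]|/2},\tag{8}$$
*and such that the kernel*
$$P_k(x,dx')=e^{-C_0V_k([y])}\int T_k(x,d\tilde x)\,\phi(\tilde x,dx')\,e^{\eta r_k}$$
*satisfies $\mathbb E[P_k(x,E)\mid\mathcal F_k]\le\rho$ for every $x$.*

*Proof.* We use $e^{\theta t}-1\le\theta(e^t-1)$ for $0\le\theta\le1$. By (C1), the integral in (8) is at most $s_\eta=e^\eta(s+\eta B/a)$.

Let $u=[y]$. Subadditivity gives
$$\langle\tilde x-u\rangle^4\le\langle\tilde v\rangle^4-\langle\tilde y-u\rangle^4+2\langle\tilde y-z\rangle^4+2\langle z-u\rangle^4,$$
and (C2) gives $\psi_z(\tilde x)e^{2\langle\tilde y-z\rangle^4}\le C$. Let $r'$ denote the last term of (7). Since $H_z$ has mass at most one and $\mu\le\bar\alpha_k$,
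$$\int H_z(x,d\tilde x)e^{\eta r'}\le1+\frac{\eta}{\kappa_*}\int\psi_z(\tilde x)e^{\langle\tilde x-u\rangle^4-S_k(u)}\bar\alpha_k(d\tilde x)\le1+C\eta\,e^{2\langle z-u\rangle^4}.$$
Choose $C_0$ so that $\psi_z(x)(1+Ce^{2\langle z-u\rangle^4})\le C_0e^{-a|z-u|/2}$. Then
$$\int T_k(x,d\tilde x)e^{\eta r'}\le\nu(x)+C_0U_k(u)+\sum_{z\in\Lambda_k}\frac{\psi_z(x)+\eta C_0e^{-a|z-u|/2}}{\kappa(z)} .$$
By Campbell's formula, the conditional mean of the right side is at most
$$1+C\eta+C_0U_k(u)\le(1+C\eta)e^{C_0V_k(u)} .$$
It remains to choose $\eta$ so small that $(1+C\eta)s_\eta\le\rho$. □

A *path from* $(j,w)$, where $w\in\mathbb Z^D$, is a sequence $\omega=(x_j,\dots,x_n)$ with $[x_j]=w$. It *visits* the sites $(k,[y_k])$, and its *length* is
$$|\omega|=1+\sum_{k=j}^{n-1}\big(1+\langle x_{k+1}-Ax_k\rangle^2\big).$$
Length measures departures from free motion, so a fast path may be short. From (3) and $A(y,0)=(y,0)$,
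$$|x_n-A^{n-j}w|\le C|\omega|^{5D},\qquad\langle y_n-y_j\rangle\le C\big(|\omega|^{5/8}+\langle v_j\rangle^2\big).\tag{9}$$

**Lemma 3 (One Scale)** *There are constants $K_1,K_2$ with the following property. Let $m\ge2$ be an integer. Suppose that each site $(k,u)$ is marked on an event of probability at most $q$ which belongs to $\sigma(\mathcal I_{k-m},\dots,\mathcal I_k)$. Fix $(j,w)$, and let $\mathcal N_t$ be the largest number of marked sites visited by a path from $(j,w)$ of length at most $t$. Then:*

*(a) $\mathbb P(\mathcal N_t>0)\le t^{K_1}q$ for $t\ge2$;*

*(b) if $q\le m^{-K_2}$ and $t\ge m^8$, then $\mathbb P(\mathcal N_t>Ct/m^3)\le e^{-t/m^4}$.*

*Proof.* By (9), at most $t^{K_1}$ sites can be reached. This proves (a).

For (b), put $b=m^8$ and $K_2=8(K_1+1)$. Cut the path into consecutive maximal pieces of length at most $b$. Let $l_i$ be the length of piece $i$ when extended by the first point of the next piece, if there is one. Then $l_i>b$ except for the last piece, and $\sum_i(l_i-1)\le t$. Hence there are at most $3t/b$ pieces, and the integers $n_i=\lceil l_i/b\rceil$ have sum at most $7t/b$.

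The *skeleton* of the path records, for each piece, the integer $n_i$, the number of points and the integer part of the first point. There are at most $2^{7t/b}$ sequences $(n_i)$, and each piece has at most $b$ points. Given the entries for piece $i$, (9) leaves at most $C(bn_i)^{5D^2}\le b^{Cn_i}$ choices for the next starting cell. The number of skeletons is therefore at most
$$b^{Ct/b}\le e^{Ct/m^4}.$$

Fix a skeleton. It involves at most $t$ times, and at each of them it confines the path to at most $b^{K_1}$ sites. Let $I_k$ indicate that one of the sites for time $k$ is marked. Then $\mathbb EI_k\le1/b$, and the $I_k$ are independent within each residue class modulo $m+1$. Hölder's inequality gives
$$\mathbb E\exp\Big(\frac1{m+1}\sum_kI_k\Big)\le e^{2t/b}.$$
Markov's inequality and a union bound over skeletons complete the proof. □

**Lemma 4 (All Scales)** *Let $0\le X^m_k(u)\uparrow X_k(u)$ as $m\to\infty$, where $X^m_k(u)$ is $\sigma(\mathcal I_{k-m+1},\dots,\mathcal I_k)$-measurable. Suppose that at every site*
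$$\mathbb P(X>m)+\mathbb P(X-X^m>m^{-2})\le C_1e^{-m^{c_1}}\qquad\text{for all }m\ge m_0,\tag{10}$$
*where the integer $m_0$ exceeds a sufficiently large constant. Then there are variables $\tau(j,w)\ge0$, with $\mathbb P(\tau>t)\le Ce^{-t^c}$, such that almost surely every path from $(j,w)$ satisfies*
$$\sum_{k=j}^nX_k([y_k])\le2m_0(n-j+1)+\frac{C|\omega|}{m_0}+Cm_0^7+\tau(j,w).\tag{11}$$
*If also $\mathbb P(X>1/m_0)\le\frac12m_0^{-K_2}$ at every site, the first term on the right may be omitted. The constants depend on $C_1,c_1$ but not on $m_0$.*

*Proof.* For $m\ge m_0$, give a site an $m$-mark if $X^m>m$ or $X^{m+1}-X^m>m^{-2}$. Under the additional hypothesis, also give it an $m_0$-mark if $X^{m_0}>1/m_0$. Since $m_0$ is large, an $m$-mark has probability at most $m^{-K_2}$. Almost surely each site has finitely many marks.

If the largest mark at a site is $m$, then
$$X\le X^{m+1}+\sum_{i>m}i^{-2}\le2m .$$
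At an unmarked site $X\le2m_0$. Under the additional hypothesis this improves to $X\le3/m_0$, and the unmarked sites then contribute at most $3|\omega|/m_0$.

Let $\mathcal N^m_t$ be the quantity in Lemma 3 for the $m$-marks. Call a power of two $t\ge m_0^8$ *good* if $\mathcal N_t^m\le Ct/m^3$ for $m_0\le m\le t^{1/8}$, and $\mathcal N^m_t=0$ for $m>t^{1/8}$. By Lemma 3, $t$ fails to be good with probability at most
$$te^{-\sqrt t}+t^{K_1}\sum_{m>t^{1/8}}C_1e^{-m^{c_1}}\le Ce^{-t^c}.$$
Let $\tau_0$ be the largest $t$ that fails, or zero if none does. Given $\omega$, let $t$ be the least power of two exceeding $\max(|\omega|,\tau_0,m_0^8)$. This $t$ is good, so the marked sites contribute at most
$$\sum_{m\ge m_0}2m\cdot\frac{Ct}{m^3}\le\frac{Ct}{m_0}.$$
This gives (11) with $\tau=C\tau_0$. □

**Lemma 5 (Detections)** *There is a constant $K_3$ such that, if $m_0\ge C\ell$ and $\varepsilon\le m_0^{-K_3}$, every path from $(j,w)$ satisfies*
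$$\sum_{k=j}^nV_k([y_k])\le\frac{C|\omega|}{m_0}+Cm_0^7+\tau(j,w),\tag{12}$$
*with $\tau$ as in Lemma 4.*

*Proof.* Let $Q_{j,n}=\gamma_j\otimes\phi\otimes\dots\otimes\phi$, a measure on paths $(x_j,\dots,x_n)$, and put
$$\mathcal L_0=1+|v_j|+\sum_{k=j}^{n-1}\big(1+|x_{k+1}-Ax_k|\big).$$
By (3), $|x_n-y_j|\le C\mathcal L_0^D$, so that $\langle x_n-y_j\rangle^4\le C\mathcal L_0^{1/2}$. Consequently
$$e^{\langle v_n\rangle^4-\langle y_n-u\rangle^4}\le Ce^{\eta\mathcal L_0/3-\langle y_j-u\rangle^4}.\tag{13}$$
Moreover, (8) and (C4) give
$$\int e^{\eta\mathcal L_0-\langle y_j-u\rangle^4/2}\,dQ_{j,n}\le C\lambda\rho^{n-j}.\tag{14}$$
By (C2), (13) and (14), the objects originating in $\Gamma_j$ produce on average at most $C\lambda\rho^{n-j}$ detections in any unit cube at time $n$.

Let $U^m_n$ retain only the detections originating in $\Gamma_j$ with $j>n-m$, and put $V^m=\log(1+U^m)$. Since $\varepsilon\le1$, we have $\lambda/\kappa_*\le e^\ell$. Hence
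$$\mathbb EU\le Ce^\ell,\qquad\mathbb E[U-U^m]\le Ce^\ell\rho^m.\tag{15}$$
As $V-V^m\le U-U^m$, Markov's inequality gives (10) for $m\ge C\ell$. Finally,
$$\mathbb E\min(1,U)\le C\lambda\sum_{u\in\mathbb Z^d}\min\big(1,\kappa_*^{-1}e^{-a|u|/2}\big)\le C\lambda\min(\kappa_*^{-1},\ell^d)\le C\varepsilon\ell^d .$$
Thus $\mathbb P(V>1/m_0)\le Cm_0\varepsilon\ell^d$. With $K_3=K_2+d+2$, the additional hypothesis of Lemma 4 holds. □

**Lemma 6 (Velocities)** *If $\varepsilon\le(C\ell)^{-K_3}$, then the field $S$ satisfies the hypotheses leading to (11) for every $m_0\ge C\ell^7$.*

*Proof.* Define $M^m_n$ from the flow (2) after deleting, for every $j\le n-m$, both the source $\gamma_j$ and the detections originating in $\Gamma_j$. Then $S^m=\log(1+M^m)$ increases to $S$ and has the required measurability.

Put $g_k=\sum_{z\in\Theta_k}\psi_z/\kappa(z)$. By (8), $g_k(x)\le C_0U_k([y])$. Averaging over the clutter gives
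$$\mathbb E[M_n(u)\mid\mathcal O]=\frac1{\kappa_*}\sum_{j\le n}\int\prod_{k=j}^{n-1}\big(1+g_k(x_k)\big)\,e^{\langle v_n\rangle^4-\langle y_n-u\rangle^4}\,dQ_{j,n}.\tag{16}$$
Apply Lemma 5 with its parameter equal to a large multiple of $\ell$. Since $|\omega|\le2\mathcal L_0$, the product in (16) is at most
$$\exp\big(\eta\mathcal L_0/3+C\ell^7+C_0\tau(j,[x_j])\big).$$
Let
$$\tau^*=\sup_{j\le n,\ x\in E}\Big\{C_0\tau(j,[x])-\frac\eta3(n-j+|v|)-\frac12\langle y-u\rangle^4\Big\}.$$
By (M3), $\mathbb P(\tau^*>t)\le Ce^{-t^c}$. By (13), the integrand in (16) is at most $e^{C\ell^7+\tau^*}$ times the integrand in (14). Therefore
$$\mathbb E[M_n(u)\mid\mathcal O]\le e^{C\ell^7+\tau^*}.$$

To bound $M-M^m$, keep the terms of (16) with $n-j\ge m/2$ in full. In each remaining term, deleting the old detections reduces the product by a fraction at most
$$C_0\sum_{k=j}^{n-1}\big(U_k-U_k^{\lceil m/2\rceil}\big)([y_k]).$$
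Integrating and using (14) and (15), we obtain
$$\mathbb E[M_n(u)-M^m_n(u)\mid\mathcal O]\le e^{C\ell^7+\tau^*}Y,\qquad\text{where }\mathbb EY\le C\rho^{m/2}.$$

Let $b=\frac14\min(1,\log(1/\rho))$. If $m$ is at least a large multiple of $\ell^7$, the event $\{C\ell^7+\tau^*>bm\}$ has probability at most $Ce^{-m^c}$. On its complement, Markov's inequality bounds the probability of $\{S>m\}$ by $2e^{(b-1)m}$. It bounds that of $\{S-S^m>m^{-2}\}$ by $Cm^2e^{bm}\rho^{m/2}$, because $S-S^m\le M-M^m$. Both bounds are exponentially small in $m$, which proves (10). □

From now on, the constants implicit in the word "moderate" may depend on $\kappa_*$ and $\kappa^*$. We use either of the pairs of weights
$$(\chi,h)=\big(e^{-2\langle y-u\rangle},\ e^{\langle v\rangle^3-\langle y-u\rangle}\big),\qquad(\chi,h)=\big(1,\ e^{\langle v\rangle^3+\langle y\rangle}\big).\tag{17}$$

**Lemma 7 (Propagated Errors)** *Assume (4), with $c_0$ small enough and $K_0=7K_3$. Let $(\beta_k)$ be non-anticipating, and put*
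$$\Delta_0=\beta_0-\alpha_0,\qquad\Delta_{k+1}=\beta_{k+1}-(\Psi_k\beta_k)\phi-\gamma_{k+1}.$$
*Then there are moderate variables $R^{(j)}$, with constants independent of $j$, $u$ and the sequence $(\beta_k)$, such that for all $n$*
$$|\beta_n-\alpha_n|(\chi)\le\sum_{j=0}^n\rho^{n-j}R^{(j)}\,|\Delta_j|(h).$$

*Proof.* Iterating Lemma 1 gives
$$|\beta_n-\alpha_n|\le\sum_{j=0}^n|\Delta_j|\,T_j\phi\cdots T_{n-1}\phi .\tag{18}$$
The $j$th term is an integral over sequences $x_j,\tilde x_j,x_{j+1},\dots,x_n$. Fix such a sequence and write
$$\omega=(x_j,\dots,x_n),\qquad u_k=[y_k],\qquad\zeta_k=x_{k+1}-A\tilde x_k,\qquad\mathcal L=\sum_{k=j}^{n-1}r_k .$$

*Length is controlled by cost.* We have
$$\langle x_{k+1}-Ax_k\rangle^2\le\langle\zeta_k\rangle^2+C\langle\tilde x_k-x_k\rangle^2 .$$
Call $k$ a jump if $\tilde x_k\ne x_k$. At a jump, (7) gives
$$\langle\tilde v_k\rangle^4\le\langle\tilde x_k-u_k\rangle^4\le r_k+S_k(u_k),$$
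and hence
$$\langle\tilde x_k-x_k\rangle^2\le C+r_k+S_k(u_k)+\langle v_k\rangle^2 .$$
If the preceding jump was at time $i$, then (3) gives
$$|v_k|\le C(1+k-i)^{D-1}\Big(|\tilde v_i|+\sum_{l=i}^{k-1}|\zeta_l|\Big).$$
Young's inequality, with exponents $4$ and $4/3$, then yields
$$\langle v_k\rangle^2\le C\Big(1+k-i+\langle\tilde v_i\rangle^3+\sum_{l=i}^{k-1}|\zeta_l|\Big).$$
At the first jump the same bound holds with $i=j$ and with $v_j$ in place of $\tilde v_i$. Summing over $k$,
$$|\omega|\le C\Big(1+\langle v_j\rangle^3+\mathcal L+\sum_{k=j}^nS_k(u_k)\Big).$$
By Lemma 6, we may apply (11) to $S$ with parameter $m_1$ equal to a large multiple of $\ell^7$. The resulting multiple of $|\omega|/m_1$ is absorbed on the left. Writing $\tau'$ for the variables supplied by Lemma 4, and using $n-j\le\mathcal L$, we get
$$|\omega|\le C\big(\langle v_j\rangle^3+m_1\mathcal L+m_1^7+\tau'(j,[x_j])\big).\tag{19}$$

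*Amplification is controlled by cost.* Now take $m_0$ in Lemma 5 to be a large multiple of $m_1$. Condition (4) ensures that $\varepsilon\le m_0^{-K_3}$. By (9),
$$2\langle y_n-y_j\rangle\le\frac{|\omega|}{m_0}+\frac14\langle v_j\rangle^3+C'.$$
Combining this with (12) and (19) gives
$$C_0\sum_{k=j}^nV_k(u_k)+2\langle y_n-y_j\rangle\le\eta\mathcal L+\tfrac12\langle v_j\rangle^3+C'+C(\tau+\tau')(j,[x_j]).$$
For either pair in (17), taking $u=0$ for the second, it follows that
$$\chi(x_n)\le e^{\tau_j^*}\,h(x_j)\exp\Big(\eta\mathcal L-C_0\sum_{k=j}^{n-1}V_k(u_k)\Big),\tag{20}$$
where
$$\tau^*_j=C'+\sup_{x\in E}\Big\{C(\tau+\tau')(j,[x])-\tfrac12\langle v\rangle^3-\langle y-u\rangle\Big\}.$$
The variable $e^{\tau_j^*}$ does not depend on $n$, and is moderate by (M3).

*Averaging over the clutter.* By (20), the integral of $\chi$ under the $j$th term of (18) is at most
$$e^{\tau_j^*}\,(h|\Delta_j|)P_j\cdots P_{n-1}(E).$$
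We may work on the $\mathcal F_j$-measurable event $0<|\Delta_j|(h)<\infty$, since otherwise there is nothing to prove for this term. By Lemma 2,
$$\frac{(h|\Delta_j|)P_j\cdots P_{n-1}(E)}{\rho^{n-j}\,|\Delta_j|(h)},\qquad n\ge j,$$
is a non-negative $(\mathcal F_n)$-supermartingale started at one. Its supremum exceeds $t$ with probability at most $1/t$. Let $R^{(j)}$ be the product of this supremum with $e^{\tau_j^*}$. The two factors are dependent, but (M1) still applies. □

## 4 Time-Uniform Convergence

Lemma 7 requires no regularity of the perturbed sequence, because the kernel of Lemma 1 redistributes errors using only $\alpha_k\wedge\beta_k$. It can therefore be applied to the particle system.

### 4.1 Formulation

We add two conditions.

- **(C5) Density.** The kernel $\phi$ has a density satisfying $\phi(x,x')\le Be^{-a|x'-Ax|}$.
- **(C6) Proposals.** $\phi\le Bq_k$ and $\gamma_k\le B\gamma_k(E)p_k$.

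Condition (C6) holds when the proposals are the normalised versions of $\phi(x,\cdot)$ and $\gamma_k$.

Particle measures are singular, so we compare the filter with their exact one-step predictions,
$$\beta_0=\gamma_0,\qquad\beta_{k+1}=(\Psi_k\alpha^N_k)\phi+\gamma_{k+1}.$$
This sequence is non-anticipating, with
$$\Delta_0=0,\qquad\Delta_{k+1}=(\Psi_k\alpha^N_k-\Psi_k\beta_k)\phi .$$
Let $\mathcal Z$ be generated by $\mathcal O$ and all the clutter, and put
$$Y_k(u)=\big(1+M_k(u)\big)\Big(1+\sum_{z\in Z_k}e^{-a|z-u|/2}\Big).$$
Under (4), the first factor is moderate by Lemma 6 and the second has bounded mean. Hence $Y_k(u)$ is moderate.

### 4.2 The Uniform Error Bound

**Theorem 2 (Uniform Convergence)** *Assume (C1)–(C6) and (4). For all $N\ge1$, $n\ge0$, $u\in\mathbb Z^d$ and $t\ge0$, and every measurable $\xi$ with $|\xi|\le\mathbf 1_{W_u}$,*
$$\mathbb P\Big(\big|\alpha^N_n(\xi)-\alpha_n(\xi)\big|+\big|\tilde\alpha^N_n(\xi)-\tilde\alpha_n(\xi)\big|>\frac{e^t}{\sqrt N}\Big)\le C'e^{-t^{c'}}.$$
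*The constants do not depend on the time, the field of view or the expected number of objects.*

*Proof.* Use the first pair of weights in (17). Lemmas 7 and 9, with (M1) and (M3), show that $\sqrt N\,|\beta_n-\alpha_n|(\chi)$ is moderate. This controls $|\beta_n-\alpha_n|(W_u)$.

By (C2) and $\bar\alpha_n(W_u)\le C'M_n(u)$,
$$T_n(x,W_u)\le\bar G_n(x)\mathbf 1_{W_u}(x)+\sum_{z\in Z_n}\frac{\psi_z(x)\,\bar\alpha_n(\psi_z\mathbf 1_{W_u})}{\kappa_*^2}\le C'Y_n(u)e^{-a|y-u|/2}.$$
The right side is at most $C'Y_n(u)\chi(x)$. By Lemma 1, $\sqrt N\,|\Psi_n\beta_n-\tilde\alpha_n|(W_u)$ is therefore moderate too.

The remaining differences are the three in Lemma 8. After multiplication by $\sqrt N$, each has conditional mean absolute value at most $C'Y_n(u)$, and so is moderate by (M2). The triangle inequality and (M1) complete the proof. □

**Lemma 8 (Sampling)** *Let $\xi$ be bounded and measurable, and let $\mathcal E$ be any of*
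$$(\alpha_k^N-\beta_k)(\xi),\qquad(\Psi_k\alpha^N_k-\Psi_k\beta_k)(\xi),\qquad(\tilde\alpha^N_k-\Psi_k\alpha^N_k)(\xi).$$
*Then*
$$\sqrt N\,\mathbb E\big[|\mathcal E|\,\big|\,\mathcal Z\big]\le C'\sum_{w=(u',v')\in\mathbb Z^D}Y_k(u')\,e^{-\langle v'\rangle^4/2}\sup_{[x]=w}|\xi(x)|.\tag{21}$$

*Proof.* Condition on $\mathcal Z$ and on the particle system before resampling at time $k-1$. Then $\alpha^N_k$ is a sum of independent weighted atoms. Its mean is $\beta_k$, and every weight is at most $B/N$. Hence, for bounded $f$,
$$\operatorname{Var}\alpha^N_k(f)\le\frac BN\beta_k(f^2).\tag{22}$$
Since $\Psi_k\alpha\le\bar G_k\alpha$, induction also gives
$$\mathbb E[\alpha^N_k\mid\mathcal Z]=\mathbb E[\beta_k\mid\mathcal Z]\le\bar\alpha_k .\tag{23}$$
We claim that the left side of (21) is at most
$$C'\Big(\bar\alpha_k(\xi^2)^{1/2}+\sum_{z\in Z_k}\bar\alpha_k(\psi_z\xi^2)^{1/2}\Big).\tag{24}$$

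For the first difference, this follows from (22), (23) and Jensen's inequality. The third difference is conditionally centred with variance at most $\alpha_k^N(\bar G_k\xi^2)/N$, and the same argument applies.

With $\pi=\alpha^N_k-\beta_k$, the second difference equals
$$\pi(\nu\xi)+\sum_{z\in Z_k}\frac1{\kappa(z)+\alpha^N_k(\psi_z)}\Big[\pi(\psi_z\xi)-\frac{\beta_k(\psi_z\xi)}{\kappa(z)+\beta_k(\psi_z)}\,\pi(\psi_z)\Big].$$
Bound the prefactor by $1/\kappa_*$ and apply (22) to each term. The Cauchy–Schwarz inequality and $\psi_z\le B$ give
$$\frac{\beta_k(\psi_z|\xi|)}{\kappa(z)+\beta_k(\psi_z)}\,\beta_k(\psi_z^2)^{1/2}\le\sqrt B\,\beta_k(\psi_z\xi^2)^{1/2}.$$
Now (23) and Jensen's inequality yield (24).

Finally, split the integrals in (24) over the cells $\{[x]=w\}$ and use subadditivity of the square root. The cell $w=(u',v')$ has $\bar\alpha_k$-mass at most $C'M_k(u')e^{-\langle v'\rangle^4}$, and on it $\psi_z^{1/2}\le Ce^{-a|z-u'|/2}$. This proves (21). □

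**Lemma 9 (Local Errors)** *Under the assumptions of Theorem 2, with $h=e^{\langle v\rangle^3-\langle y-u\rangle}$, the variables $\sqrt N\,|\Delta_{k+1}|(h)$ are moderate, uniformly in $N$, $k$ and $u$.*

*Proof.* The density of $\Delta_{k+1}$ at a point $\hat x$ is the second difference in Lemma 8, with $\xi=\phi(\cdot,\hat x)$. By (C5), this function is at most $Ce^{-a|\hat x-Aw|}$ on the cell $w=(u',v')$. Since $|Aw-u'|\le C|v'|$,
$$\int e^{-a|\hat x-Aw|}h(\hat x)\,d\hat x\le C\exp\big(C\langle v'\rangle^3-\langle u'-u\rangle\big).$$
Multiply (21) by $h(\hat x)$ and integrate. The factor $e^{-\langle v'\rangle^4/2}$ makes the sum over $v'$ converge, leaving
$$\sqrt N\,\mathbb E\big[|\Delta_{k+1}|(h)\,\big|\,\mathcal Z\big]\le C'\sum_{u'\in\mathbb Z^d}Y_k(u')e^{-\langle u'-u\rangle}.$$
The result follows from (M3) and (M2). □

For a fixed scene, Theorem 2 also gives time-uniform convergence in every $\mathbb L_p$.

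**Corollary 1 ($\mathbb L_p$ Convergence)** *In addition to the assumptions of Theorem 2, suppose that there is no spawning, that births are Poisson with $\sup_k\gamma_k(E)<\infty$, and that the proposals are the normalised versions of $\phi(x,\cdot)$ and $\gamma_k$. Let $\xi$ be bounded and measurable, and vanish outside finitely many windows. Then, for every $p\ge1$,*
$$\lim_{N\to\infty}\ \sup_{n\ge0}\ \mathbb E\big[|\tilde\alpha^N_n(\xi)-\tilde\alpha_n(\xi)|^p\big]=0 .$$

*Proof.* By Theorem 2, the error tends to zero in probability uniformly in $n$. Both measures have mass at most
$$\sum_{k\le n}s^{n-k}\big(|Z_k|+\gamma_k(E)\big).$$
Each $|Z_k|$ is Poisson with bounded mean, so every moment of this sum is bounded in $n$. Uniform integrability gives the result. □

*Remark 1* The constant $c_0$ has not been evaluated, so we do not claim that (4) holds at the particular numerical values used in [7]. The bounds are taken with respect to the law of the observations, and are not asserted for every fixed record. The rate $N^{-1/2}$ is proved in probability; we do not claim it for the limit in Corollary 1. Finally, all errors are measured against the exact PHD filter, and its distance from the optimal multi-object filter is a separate question.
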